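\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\journalname{ }
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Acceleration of Derivative-Free Methods for Constrained Monotone Equations with Separable Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Acceleration for Separable Monotone Equations}
\institute{}
\maketitle

\begin{abstract}
Anderson-type mixing often speeds up derivative-free methods for convex-constrained monotone equations. We determine how much speedup is possible when the mapping is the sum of a known monotone part and an unknown monotone part that acts separately on blocks of size $s$. Let $L$ be the Lipschitz constant, $D$ the initial distance to the solution set, and $\alpha=(s-1)/(s+1)$. A deterministic method that mixes past evaluations with different convex weights in each block reaches residual $\varepsilon$ with $(LD/\varepsilon)^{2\alpha}$ evaluations, and with $(LD/\varepsilon)^{\alpha}$ evaluations if there is no constraint, up to a squared logarithm. The number of blocks appears only in that logarithm. For componentwise nonlinearities the count is therefore polylogarithmic, without strong monotonicity, an error bound or differentiability. For every $s\geq2$, both exponents are optimal among all randomized methods.
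\end{abstract}

\section{Introduction}\label{Intro}
This paper concerns the number of function values needed to solve
\begin{equation}\label{P}
F(x)=0,\quad x\in\cC,
\end{equation}
where $\cC\subset\R^n$ is closed and convex, and $F:\R^n\to\R^n$ is monotone, that is, $\ip{F(x)-F(x')}{x-x'}\geq0$ for all $x,x'$. Large systems of this kind are often assembled from many small nonlinear elements:
\begin{equation}\label{struct}
F(x)=A(x)+B^\top\Phi(Bx),\qquad \Phi(y)=(\Phi_1(y_1),\dots,\Phi_J(y_J)).
\end{equation}
The monotone mapping $A$ and the matrix $B$ describe a known coupling. Each $\Phi_i$ is a monotone mapping of at most $s$ variables and is available only through its values. Examples are resistive networks, discretized diffusion equations with local reaction terms, and generalized linear models.

Derivative-free projection methods (DFPM) for \eqref{P} descend from the hyperplane technique of Solodov and Svaiter \cite{SS98}; see \cite{GM23,OL23} for unified treatments. Jin, Wang and Deng \cite{JWD24} combined DFPM with Anderson acceleration \cite{Anderson65}, using convex weights as in EDIIS \cite{KSC02}. They proved global convergence and observed a clear reduction in function evaluations. Their rate estimate, however, is that of the underlying method plus a perturbation term. Their four test systems and their logistic regression model all have the form \eqref{struct} with $s=1$. This raises the question of how much can be gained, provably, by recombining past evaluations of such a mapping.

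For unstructured mappings the room for improvement is limited. Let $L$ be a Lipschitz constant and $D$ a bound on the initial distance to a solution. With stepsizes of order $1/L$, the usual Fej\'er estimate for projection methods gives $\|F(x)\|\leq\varepsilon$ after $O((LD/\varepsilon)^2)$ evaluations. If $\cC=\R^n$, anchoring gives $O(LD/\varepsilon)$, and this order is optimal \cite{PR22,YR21}. For fixed-point problems, even higher derivatives do not improve the worst case \cite{JR26}. Sliding methods \cite{LO21} count the evaluations of two summands separately, but their bounds remain polynomial in $1/\varepsilon$.

Separability has mostly been exploited in minimization, for instance by partitioned quasi-Newton updates \cite{GT82} and proximity scaling \cite{HS90}. The closest work we know is that of Dong et al.\ \cite{DJLPY22}. They minimize a sum of convex functions of few variables with a number of single-block subgradient calls that is nearly linear in the total block dimension and logarithmic in the accuracy. Their calls are sequential, so the resulting bound on evaluations of the whole mapping is nearly linear in $J$. We count evaluations of the whole mapping, as is customary for DFPM, and we do not assume that it is a gradient.

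Put
\[
\alpha=\frac{s-1}{s+1}.
\]
Our contributions are the following.

$\bullet$ We propose a blockwise mixing method. For fixed $s$, it finds $x\in\cC$ with $\|F(x)\|\leq\varepsilon$ in
\[
O\big(\kappa^{\alpha}\ln^2(2J\kappa)\big)
\]
evaluations, where $\kappa=(LD/\varepsilon)^2$ in general and $\kappa=LD/\varepsilon$ if $\cC=\R^n$ (Theorem \ref{upper}). Both exponents improve on the unstructured bounds for every $s$. The same improvement holds for linear rates (Corollary \ref{linear}).

$\bullet$ For $s=1$, the count is $O(\ln^2(2JLD/\varepsilon))$ for every monotone Lipschitz coupling and every convex constraint. Methods that combine whole vectors with scalar weights need a power of $1/\varepsilon$ on this class (Remark \ref{span}).

$\bullet$ For every $s\geq2$, any randomized method needs $\Omega(\kappa^\alpha)$ evaluations in both cases, on problems of dimension polynomial in $\kappa$ (Theorem \ref{lower}). Thus the exponents are exact, and polylogarithmic complexity is possible precisely when $s=1$.

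Several tools are borrowed. Our cuts are the affine pieces of the Fitzpatrick function \cite{Fitz88}. Convex weights for each block go back to Dantzig and Wolfe \cite{DW60}, and we extract them from cuts by duality, as for the accuracy certificates of \cite{NOR10}. Query points are selected by a weighted variant of the entropic barrier \cite{BE19}, whose use for blockwise centroid cuts is due to \cite{DJLPY22}. The lower bound uses pointer chasing \cite{NW93} and secret sharing by random linear codes \cite{CCGHV07}.

Section \ref{Pre} regularizes the problem and introduces the cuts. Section \ref{Alg} describes the method, and Section \ref{Cov} bounds its cost. The lower bound is proved in Section \ref{Low}. Section \ref{Con} states what remains open.

\noindent{\bf Notation.} The norm $\|\cdot\|$ is Euclidean, $P_\cC$ is the projection onto $\cC$, and $\cS$ is the solution set of \eqref{P}. The convex conjugate of $Z$ is $Z^*$. The symbols $c_s$ and $C_s$ denote positive constants that depend only on $s$ and may change from line to line. We use repeatedly that a continuous strongly monotone mapping of a Euclidean space into itself is a bijection \cite{Minty62}.

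\section{Regularization and Monotone Cuts}\label{Pre}
We work in the following setting.

\begin{assumption}\label{ass}
The mapping $F$ has the form \eqref{struct} with $\|B\|\leq1$ and blocks of size at most $s$. The mappings $A,\Phi_1,\dots,\Phi_J$ are monotone and $L$-Lipschitz. The set $\cS$ is nonempty, and $x_0\in\cC$ satisfies $\dist(x_0,\cS)\leq D$.
\end{assumption}

A method is given $A,B,\cC,x_0,L,D$ and the block partition. One \emph{evaluation} returns $\Phi(y)$ at one point $y$ of its choice. If $B=I$, this is equivalent to one evaluation of $F$. Computations with known data are not counted.

\subsection{The Regularized Equation}
Adding zero rows to $B$ and zero components to $\Phi$, we may assume that all blocks have size $s$. We evaluate $\Phi(Bx_0)$, move the constant $B^\top\Phi(Bx_0)$ into $A$, translate and rescale. Thus, in the construction and analysis of the method,
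\[
L=D=1,\qquad x_0=0,\qquad \Phi(0)=0.
\]
For $\mu\in(0,1]$, let
\[
\Psi=\Phi+\mu I,\qquad A_\mu=A+I-P_\cC+\mu I.
\]
Both mappings are $\mu$-strongly monotone, and $\Psi$ is block separable and $2$-Lipschitz. Let $x_\mu$ be the unique zero of $A_\mu+B^\top\Psi B$, and put
\[
y^*=Bx_\mu,\qquad u^*=\Psi(y^*),\qquad p^*=(y^*,u^*).
\]
Let $X(u)$ be the solution of $A_\mu(x)+B^\top u=0$. The mapping $X$ is known and $(1/\mu)$-Lipschitz, and $X(u^*)=x_\mu$.

\begin{lemma}\label{reg}
We have $\|y^*\|\leq\sqrt2$. If $\|u-u^*\|\leq\mu^2$, then $x=P_\cC[X(u)]$ satisfies $\|F(x)\|\leq7\sqrt\mu$. If in addition $\cC=\R^n$, then $\|F(x)\|\leq4\mu$.
\end{lemma}
{\it Proof}
Let $U=I+B^\top B$, $\|x\|_U^2=\ip{Ux}{x}$ and $r=\dist(x_\mu,\cC)$. Take $x^*\in\cS$ with $\|x^*\|\leq1$. We have
\[
F(x_\mu)+(x_\mu-P_\cC[x_\mu])+\mu Ux_\mu=0.
\]
The inner products of the first two terms with $x_\mu-x^*$ are at least $0$ and $r^2$, respectively. Hence
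\[
r^2\leq\mu\|x_\mu\|_U(\|x^*\|_U-\|x_\mu\|_U).
\]
It follows that $\|y^*\|\leq\|x_\mu\|_U\leq\sqrt2$, $r^2\leq\mu/2$ and $\|F(x_\mu)\|\leq r+2\mu$. Since $\|x-x_\mu\|\leq\mu+r$ and $F$ is $2$-Lipschitz, we get $\|F(x)\|\leq3r+4\mu$. Finally, $r=0$ if $\cC=\R^n$.
\qed

\subsection{Monotone Cuts}
For a pair $p=(y,u)$, either in one block or in the full space, write
\[
q(p)=\ip{y}{u},\qquad z(p)=2y+u.
\]
Then $q(p)\leq\|z(p)\|^2/8$. For a point $w=(y^w,u^w)$ on the graph of $\Psi_i$, define the affine function
\begin{equation}\label{ell}
\ell_w(p_i)=q(p_i)-q(p_i-w)=\ip{y_i}{u^w}+\ip{y^w}{u_i}-q(w).
\end{equation}
We call $t_i\geq\ell_w(p_i)$ the \emph{cut} of $w$. If $t_i<q(p_i)$, an evaluation at $y_i$ yields a violated cut, because $y^w=y_i$ gives $\ell_w(p_i)=q(p_i)$. Any two graph points $w,w'$ satisfy
\begin{equation}\label{graph}
\begin{gathered}
q(w-w')\geq\mu\|y^w-y^{w'}\|^2,\\
2\|y^w-y^{w'}\|\leq\|z(w-w')\|\leq4\|y^w-y^{w'}\|.
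\end{gathered}
\end{equation}

The known part of the problem is represented by one convex function. The set $\Gamma=\{(BX(u),u):u\in\R^{sJ}\}$ contains $p^*$. By monotonicity of $A_\mu$, we have $q(p-p')\leq0$ for $p,p'\in\Gamma$. Define
\[
a(p)=\sup_{p'\in\Gamma}\{q(p-p')-q(p)\}.
\]
As a supremum of affine functions, $a$ is closed and convex, with values in $\R\cup\{+\infty\}$. Choosing $p'$ with the same $u$-component as $p$, we obtain
\begin{equation}\label{rep}
a(p)\geq-q(p)\ \text{ for all }p,\qquad a(p^*)=-q(p^*).
\end{equation}

\begin{remark}
Any closed convex function satisfying \eqref{rep} may replace $a$. If $A$ is affine and $\chi=\frac12\dist^2(\cdot,\cC)$, the Fenchel--Young inequality gives the explicit choice
\[
a(y,u)=\min_{x:\,Bx=y}\big\{\ip{x}{A(x)+\mu x}+\chi(x)+\chi^*(-B^\top u-A(x)-\mu x)\big\}.
\]
\end{remark}

\section{Blockwise Mixing}\label{Alg}
The method uses the parameters $R=1000$, $d=2s+2$ and
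\begin{equation}\label{par}
\begin{gathered}
\delta=\tfrac14\mu^{1/(s+1)},\qquad \eta=\frac1{2+2\mu^{-\alpha}},\qquad \tau=\frac{\mu^5}{48J},\\
\bar k=\Big\lceil\log_2\frac{32}{\mu^5}\Big\rceil,\qquad
\bar l=\Big\lceil\frac9\eta\Big(\ln J+d\ln\frac{2R^3}{\tau^2}\Big)\Big\rceil .
\end{gathered}
\end{equation}
Note that $16\delta^2/\mu=\mu^{-\alpha}$. Fix a $\delta$-net $\mathcal N$ of the unit sphere of $\R^s$ with $|\mathcal N|\leq C_s\delta^{1-s}$. For $s=1$ it is $\{-1,1\}$.

\subsection{The Search Set and Its Center}
Each block stores a finite set $W_i$ of graph points of $\Psi_i$. This set contains $0$, and all its points satisfy $\|z(w)\|\leq24$. Since $q(w)\geq0$, they also satisfy $\|w\|\leq24$. Each block also keeps a probability vector $\lambda_i$ on $W_i$. Define
\[
\begin{gathered}
f_i=\max_{w\in W_i}\ell_w,\qquad \ell_{\lambda_i}=\sum_{w\in W_i}\lambda_i(w)\ell_w,\\
\rho_i(p_i)=\delta^2\sum_{w\in W_i}\lambda_i(w)\|z(p_i-w)\|^2 .
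\end{gathered}
\]
Let $\Omega=\{p:\|y_i\|\leq2,\ \|u_i\|\leq4\text{ for all }i\}$. It contains $p^*$. For $p\in\Omega$ and $w\in W_i$,
\begin{equation}\label{bounds}
\|z(p_i)\|\leq8,\qquad |\ell_w(p_i)|\leq400,\qquad \rho_i(p_i)\leq64.
\end{equation}
The \emph{search set} $Y$ consists of all $(p,t,\sigma)\in\Omega\times\R^J\times\R^J$ such that
\begin{gather}
f_i(p_i)\leq t_i\leq R,\quad t_i-\ell_{\lambda_i}(p_i)+\rho_i(p_i)+\tau\leq\sigma_i\leq R\quad\text{for all }i,\label{Y1}\\
a(p)+\sum_it_i+\eta\sum_i\sigma_i\leq0.\label{Y2}
\end{gather}
It is compact and convex, possibly empty. On $Y$ we have $t_i\geq0$ and $\sigma_i\geq\tau$.

To each point of $Y$ we attach
\[
\omega_i=\frac{(1,p_i,t_i)}{\sigma_i}\in\R^d,\qquad
\hat\sigma_i=\frac{\sigma_i}{\sum_j\sigma_j},\qquad
\xi_i=\hat\sigma_i(1,\omega_i)\in\R^{d+1}.
\]
The map $(p,t,\sigma)\mapsto\xi$ is injective and linear-fractional, so its image $\hat Y$ is compact and convex. The cut of $w$ now reads $\ip{n_w}{\omega_i}\geq0$, where $n_w=(q(w),-u^w,-y^w,1)$ and $\|n_w\|\leq R$.

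Let $\mathcal B\subset\R^d$ be the ball of radius $2R/\tau$ about the origin. For closed convex sets $\cK_i\subset\mathcal B$, put
\[
Z_i(\theta)=\frac1{J\,{\rm vol}\,\mathcal B}\int_{\cK_i}e^{\ip{\theta}{(1,\omega)}}\,d\omega\quad(\theta\in\R^{d+1}),
\qquad \cH(\xi)=\sum_iZ_i^*(\xi_i).
\]
A point of $Y$ is \emph{admissible} if $\omega_i\in{\rm int}\,\cK_i$ for all $i$. When there is such a point, a \emph{center} is a point of $Y$ whose image minimizes the convex function $\cH$ on $\hat Y$.

\subsection{The Algorithm}
\begin{algorithm}[H]
\caption{Blockwise mixing for \eqref{P}}\label{algo}
\KwIn{$\mu\in(0,1]$ and the parameters \eqref{par}. Set $W_i=\{0\}$, $\lambda_i(0)=1$, $k:=0$.}

{\bf Step 1.} For each $i$ and each $c$ in the support of $\lambda_i$, evaluate $\Psi_i$ at $y^c+rv$ for all $v\in\mathcal N$ and all powers of two $r\in[\sqrt{\tau/8},8]$. Add to $W_i$ the resulting graph points with $\|z(w)\|\leq24$. Form $Y$, which stays fixed during Step 2, and set $\cK_i=\mathcal B$.

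{\bf Step 2.} Repeat $\bar l$ times, stopping earlier if $Y$ has no admissible point: compute a center $((y,u),t,\sigma)$ and evaluate $\Psi(y)$; for each $i$, add $w_i=(y_i,\Psi_i(y_i))$ to $W_i$ and intersect $\cK_i$ with $\{\omega:\ip{n_{w_i}}{\omega}\geq0\}$.

{\bf Step 3.} Find probability vectors $\lambda_i^+$ on $W_i$, each with at most $2s+2$ nonzero entries, that maximize
\begin{equation}\label{mix}
\min_{p\in\Omega}\Big\{a(p)+\sum_i\big[(1+\eta)\ell_{\lambda_i^+}(p_i)-\eta\ell_{\lambda_i}(p_i)+\eta\rho_i(p_i)\big]\Big\}.
\end{equation}

{\bf Step 4.} Set $\lambda:=\lambda^+$ and $k:=k+1$. If $k<\bar k$, go to Step 1.

\KwOut{$P_\cC[X(\bar u)]$, where $\bar u_i=\sum_w\lambda_i(w)u^w$.}
\end{algorithm}

\medskip
\noindent{\bf Mixing weights.} In \eqref{mix}, $\rho_i$ is formed with the old weights. The objective is concave and continuous in $\lambda^+$, so it has a maximizer over all probability vectors. It depends on $\lambda_i^+$ only through the mean of $(w,q(w))\in\R^{2s+1}$. By Carath\'eodory's theorem, the restriction to $2s+2$ entries does not change the maximum.

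\noindent{\bf Cost of an iteration.} One evaluation serves all blocks at once. Step 1 therefore uses at most $C_s\delta^{1-s}\ln(2J/\mu)$ evaluations. Step 2 uses at most $C_s(1+\delta^2/\mu)\ln(2J/\mu)$. The choice of $\delta$ balances the two, and both are bounded by
\begin{equation}\label{cost}
C_s\,\mu^{-\alpha}\ln(2J/\mu).
\end{equation}

\section{Convergence Analysis}\label{Cov}
We first show that, after Step 1, no block can have a gap $q(p_i)-t_i$ much larger than its weight $\sigma_i$. The estimate is quadratic in $\delta$, although only the directions are sampled finely and the radii are dyadic.

\begin{lemma}\label{stencil}
Every $(p,t,\sigma)\in Y$ satisfies $q(p_i)-t_i\leq3\sigma_i$ for all $i$. Consequently, the set $V=\{i:t_i<q(p_i)\}$ satisfies $\sum_{i\in V}\hat\sigma_i\geq\eta/3$.
\end{lemma}
{\it Proof}
Fix $i$ and a point $c$ in the support of $\lambda_i$. Put
\[
g=q(p_i)-t_i,\qquad h=t_i-\ell_c(p_i)\geq0,\qquad \zeta=\|z(p_i-c)\|\leq32.
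\]
By \eqref{ell} and \eqref{Y1}, we have $q(p_i-c)=g+h$, and $g\leq q(p_i-w)$ for every $w$ stored at the end of Step 1. We claim that
\begin{equation}\label{claim}
g\leq3h+\tfrac12\delta^2\zeta^2+\tau.
\end{equation}
If $\zeta^2\leq8\tau$, this follows from $g\leq q(p_i-c)\leq\zeta^2/8$.

Let $\zeta^2>8\tau$. For $b\in[1/4,1]$, let $w_b$ be the unique graph point with $z(w_b-c)=b\,z(p_i-c)$. By \eqref{graph}, it depends continuously on $b$, and
\[
b\zeta/4\leq\|y^{w_b}-y^c\|\leq b\zeta/2.
\]
This distance thus takes every value in $[\zeta/8,\zeta/4]$. Choose $b$ for which it is a power of two $r$ in that interval. Then $r\in[\sqrt{\tau/8},8]$, so Step 1 has produced a graph point $w$ with $\|y^w-y^{w_b}\|\leq\delta r$. Hence $\|z(w-w_b)\|\leq2\delta b\zeta$. This point was stored, because
\[
\|z(w)\|\leq24(1-b)+8b+2\delta b\zeta\leq24.
\]
Since $q$ is a quadratic form,
\[
b\,q(p_i-w)+(1-b)q(w-c)=b(1-b)q(p_i-c)+q\big(w-c-b(p_i-c)\big).
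\]
The left side is at least $bg$, as $q(w-c)\geq0$. The last term is at most $\|z(w-w_b)\|^2/8\leq\delta^2b^2\zeta^2/2$. Therefore
\[
b^2g\leq b(1-b)h+\delta^2b^2\zeta^2/2.
\]
As $b\geq1/4$, this proves \eqref{claim}. Averaging over $c$ with the weights $\lambda_i$ and using \eqref{Y1} gives $g\leq3\sigma_i$.

Finally, \eqref{rep} and \eqref{Y2} give
\[
\eta\sum_i\sigma_i\leq\sum_i(q(p_i)-t_i)\leq3\sum_{i\in V}\sigma_i .
\]
\qed

So each evaluation in Step 2 cuts off the current point in a set of blocks of weight at least $\eta/3$. To measure the effect, we use Gr\"unbaum's inequality in the form \cite[Lemma 5.12]{LV07}: a half-space containing the mean of a log-concave probability density has probability at least $1/e$.

\begin{lemma}\label{entropy}
(i) Let $\xi\in\hat Y$. If each $\cK_i$ contains the ball of radius $r$ about $\omega_i$, then
\[
\cH(\xi)\leq\ln J+d\ln\frac{2R}{\tau r}-1.
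\]
(ii) If $Y$ has an admissible point, then a center exists, and one pass of Step 2 increases $\min_{\hat Y}\cH$ by more than $\eta/9$.
\end{lemma}
{\it Proof}
(i) Put $\gamma=J^{-1}(\tau r/(2R))^d$. Jensen's inequality on the ball gives $Z_i(\theta)\geq\gamma e^{\ip{\theta}{(1,\omega_i)}}$. Hence
\[
Z_i^*(\xi_i)\leq\sup_{v\in\R}\{\hat\sigma_iv-\gamma e^v\}=\hat\sigma_i\ln(\hat\sigma_i/\gamma)-\hat\sigma_i .
\]
Sum over $i$ and use $\sum_i\hat\sigma_i=1$.

(ii) The same computation shows that $Z_i^*$ is finite on the open set
\[
\{v(1,\omega):v>0,\ \omega\in{\rm int}\,\cK_i\}.
\]
Thus $\hat Y$ meets the interior of the domain of $\cH$. A minimizer $\xi$ exists by compactness and lower semicontinuity. By the optimality condition \cite[Theorem 27.4]{Rock70}, there are $\theta_i\in\partial Z_i^*(\xi_i)$ with
\[
\sum_i\ip{\theta_i}{\xi_i'-\xi_i}\geq0\quad\text{for all }\xi'\in\hat Y.
\]
Since $Z_i$ is finite, convex and differentiable, $\xi_i=\nabla Z_i(\theta_i)$. In other words, $\hat\sigma_i=Z_i(\theta_i)$, and $\omega_i$ is the mean of the log-concave density proportional to $e^{\ip{\theta_i}{(1,\omega)}}$ on $\cK_i$.

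Let $Z_i^+$ and $\cH^+$ denote the functions after the pass. Always $Z_i^+\leq Z_i$. For $i\in V$, the mean $\omega_i$ violates the new cut. Gr\"unbaum's inequality then gives $Z_i^+(\theta_i)\leq Z_i(\theta_i)-\hat\sigma_i/e$. For every $\xi'\in\hat Y$, we obtain
\[
\begin{aligned}
\cH^+(\xi')&\geq\sum_i\big(\ip{\theta_i}{\xi_i'}-Z_i^+(\theta_i)\big)\\
&\geq\sum_i\big(\ip{\theta_i}{\xi_i}-Z_i(\theta_i)\big)+\frac1e\sum_{i\in V}\hat\sigma_i
\geq\cH(\xi)+\frac\eta{3e},
\end{aligned}
\]
where the last step uses Lemma \ref{stencil}. It remains to note that $3e<9$.
\qed

We measure the quality of the weights by
\[
E(\lambda)=\sum_i\sum_{w\in W_i}\lambda_i(w)\,q(w-p_i^*)\geq0 .
\]

\begin{lemma}\label{halve}
Each iteration of Algorithm \ref{algo} gives $E(\lambda^+)\leq\frac12E(\lambda)+3J\tau$.
\end{lemma}
{\it Proof}
Let $f_i^+$ be the maximum of $\ell_w$ over the points stored at the end of Step 2, and let
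\[
\Theta(p)=a(p)+\sum_i\big[(1+\eta)f_i^+(p_i)-\eta\ell_{\lambda_i}(p_i)+\eta\rho_i(p_i)\big].
\]
We first show that $\Theta>-3J\tau$ on $\Omega$. Suppose that $\Theta(p)\leq-3J\tau$ for some $p\in\Omega$, and set
\[
t_i=f_i^+(p_i)+\tau,\qquad \sigma_i=t_i-\ell_{\lambda_i}(p_i)+\rho_i(p_i)+\tau .
\]
By \eqref{bounds}, these numbers satisfy \eqref{Y1}. The left side of \eqref{Y2} equals $\Theta(p)+(1+2\eta)J\tau\leq0$. Thus $(p,t,\sigma)\in Y$.

For every stored $w$, we have $\ip{n_w}{\omega_i}\geq\tau/R$. Also $\|n_w\|\leq R$ and $\|\omega_i\|\leq1.01R/\tau$. Hence the ball of radius $\tau/R^2$ about $\omega_i$ stays in $\cK_i$ throughout Step 2. In particular, all $\bar l$ passes are carried out. Initially $\cH\geq-\sum_iZ_i(0)=-1$. Lemma \ref{entropy} now gives
\[
\bar l\eta/9<\ln J+d\ln(2R^3/\tau^2),
\]
which contradicts \eqref{par}.

The expression in braces in \eqref{mix} is finite, convex and lower semicontinuous in $p\in\Omega\cap{\rm dom}\,a$. It is affine in $\lambda^+$, which ranges over a compact product of simplices. By the minimax theorem \cite{Sion58}, the optimal value in Step 3 is $\inf_\Omega\Theta\geq-3J\tau$. Substituting $p=p^*$ and using \eqref{ell} and \eqref{rep}, we find that the terms $q(p^*)$ cancel and
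\[
-(1+\eta)E(\lambda^+)+\eta E(\lambda)+\eta\sum_i\rho_i(p_i^*)\geq-3J\tau .
\]
By \eqref{graph}, $\sum_i\rho_i(p_i^*)\leq(16\delta^2/\mu)E(\lambda)=\mu^{-\alpha}E(\lambda)$. The assertion follows from $\eta(1+\mu^{-\alpha})=1/2$.
\qed

We can now state the upper bound in the original scaling.

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold and let $0<\varepsilon\leq LD$.

\noindent(i) With $\mu=(\varepsilon/(7LD))^2$, Algorithm \ref{algo} returns $x\in\cC$ with $\|F(x)\|\leq\varepsilon$. The number of evaluations is at most
\[
C_s\Big(\frac{LD}\varepsilon\Big)^{2\alpha}\ln^2\frac{2JLD}\varepsilon .
\]
(ii) If $\cC=\R^n$, the same holds with $\mu=\varepsilon/(4LD)$ and exponent $\alpha$ in place of $2\alpha$.
\end{theorem}
{\it Proof}
In the normalized problem, the initial weights satisfy $E(\lambda)=q(p^*)\leq2\|y^*\|^2\leq4$. By Lemma \ref{halve}, the final weights satisfy
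\[
E(\lambda)\leq4\cdot2^{-\bar k}+6J\tau\leq\mu^5/4.
\]
Jensen's inequality, the Lipschitz continuity of $\Psi_i$ and \eqref{graph} give
\[
\|\bar u-u^*\|^2\leq4\sum_i\sum_w\lambda_i(w)\|y^w-y_i^*\|^2\leq4E(\lambda)/\mu\leq\mu^4 .
\]
Lemma \ref{reg} yields the residual bound in both cases. There are $\bar k=O(\ln(2/\mu))$ iterations, each with the cost \eqref{cost}.
\qed

\begin{corollary}\label{linear}
Let Assumption \ref{ass} hold, let $0<\gamma\leq L$, and let $k\geq1$ be an integer. A point $x\in\cC$ with $\dist(x,\cS)\leq2^{-k}D$ can be found with at most $C_s\,k\,\kappa^\alpha\ln^2(2J\kappa)$ evaluations, where

\noindent(i) $\kappa=(L/\gamma)^2$, if $\gamma\,\dist(x,\cS)\leq\|F(x)\|$ for all $x\in\cC$;

\noindent(ii) $\kappa=L/\gamma$, if $F$ is $\gamma$-strongly monotone.
\end{corollary}
{\it Proof}
For (i), Theorem \ref{upper}(i) with $\varepsilon=\gamma D/2$ halves the distance bound. Apply it $k$ times. For (ii), the only zero of $F$ in $\R^n$ lies in $\cC$. Drop the constraint, apply Theorem \ref{upper}(ii) in the same way, and project the last point onto $\cC$.
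\qed

\begin{remark}\label{span}
Scalar mixing weights cannot give the bound for $s=1$. If $\cC=\R^n$, each of the three accelerated methods tested in \cite{JWD24} generates points in $x_0$ plus the span of earlier values of $F$. Such methods need $\Omega(\sqrt{LD/\varepsilon})$ evaluations on symmetric positive semidefinite linear equations \cite{Nem92}. The span condition is invariant under rotations, so this also holds for diagonal equations, where $s=1$.
\end{remark}

\section{Optimality of the Exponents}\label{Low}
The next result applies to all methods, however they select their query points. The symbols introduced in this section are independent of those in Sections \ref{Pre}--\ref{Cov}.

\begin{theorem}\label{lower}
Let $s\geq2$ and $N\geq1$ be integers, and let $L,D>0$. There is a finite family of problems satisfying Assumption \ref{ass}, in a dimension $n\leq C_sN^7$, that share the same $A$, $B=I$, $x_0=0$ and half-space $\cC$. In each of them, $F$ is strongly monotone with modulus at least $c_sLN^{-1/\alpha}$ and has a unique zero $x^*\in\cC$.

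For every randomized method making at most $N$ evaluations, there is a member of the family on which, with probability at least $3/4$, the output $\hat x\in\R^n$ has both of the following properties.

\noindent(i) $\|\hat x-x^*\|\geq D/4$, and hence $\|F(\hat x)\|\geq c_sLDN^{-1/\alpha}$.

\noindent(ii) If $\hat x\in\cC$, then $\|F(\hat x)\|\geq c_sLDN^{-1/(2\alpha)}$.
\end{theorem}

Part (ii) matches Theorem \ref{upper}(i). Part (i) matches Theorem \ref{upper}(ii) and the exponent in Corollary \ref{linear}(ii). Since $n$ is polynomial in $N$, the gap to Theorem \ref{upper} is a factor $C_s\ln^2(2LD/\varepsilon)$.

The construction hides a path of length $4N$ in the blocks. Each block holds about $N$ signs, stored in directions at angular spacing about $\delta=N^{-1/(s-1)}$. Two possible paths can then be made solutions for a common coupling of modulus about $\delta^2/N=N^{-1/\alpha}$.

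\subsection{The Hard Instances}
Let $H=4N$, and let $M$ be the least power of two with $M\geq10^4N$. Choose unit vectors $\theta_1,\dots,\theta_M\in\R^s$ with first coordinate at least $1/2$ and pairwise angles at least $8\delta$, where $\delta=c_sM^{-1/(s-1)}\leq1/8$. Let $m$ be the least power of two with
\begin{equation}\label{m}
m\geq M,\qquad \delta^2m\geq30H .
\end{equation}

\noindent{\bf One block.} For $b\in\{-1,0,1\}^M$ and a unit vector $\theta$, put
\[
\psi(\theta)=\sum_{j=1}^Mb_j\max\{0,\delta-\tfrac14\angle(\theta,\theta_j)\}.
\]
Let $P$ be the projection onto $\{z\in\R^s:z_1\geq0\}$. Writing $Pz=r\theta$ with $r\geq0$ and $\|\theta\|=1$, define
\[
T_b(z)=r\,(\cos\psi(\theta),\sin\psi(\theta),0,\dots,0).
\]
This mapping is positively homogeneous.

\begin{lemma}\label{block}
The mapping $T_b$ is nonexpansive. There is a monotone $16$-Lipschitz mapping $\Phi_b:\R^s\to\R^s$ with
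\begin{equation}\label{cayley}
T_b(y+\Phi_b(y))=y-\Phi_b(y)\quad\text{for all }y,
\end{equation}
and $\Phi_b(y)$ is the only vector with this property. For each $y$, it depends on at most one entry of $b$, whose index is determined by $y$.
\end{lemma}
{\it Proof}
The summands of $\psi$ vanish outside disjoint open caps of angular radius $4\delta$, which lie in $\{z_1>0\}$. So $|\psi|\leq\delta$, and $\psi$ is $\frac14$-Lipschitz with respect to the angle. On the half-space, $T_b$ preserves norms and does not increase angles. It is therefore nonexpansive.

The mapping $T_0(z)=\|Pz\|e_1$ is given by a scalar function that is nondecreasing in $z_1$ and $1$-Lipschitz in the remaining coordinates $z'$. Writing $\Delta$ for the difference between two points or their images, we get
\[
\ip{\Delta T_0}{\Delta z}\geq-|\Delta z_1|\,\|\Delta z'\|\geq-\tfrac12\|\Delta z\|^2.
\]
Moreover, $T_b-T_0=r\,g(\theta)$, where $\|g\|\leq\delta$ and $g$ is $\frac14$-Lipschitz with respect to the angle. This difference is thus Lipschitz with constant $\delta+\frac14\leq\frac38$. Hence $I+T_b$ is $\frac18$-strongly monotone, and so it is bijective.

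Set $\Phi_b(y)=(z-T_b(z))/2$, where $z+T_b(z)=2y$. This is the unique solution of \eqref{cayley}. We have
\[
4\ip{\Delta\Phi_b}{\Delta y}=\|\Delta z\|^2-\|\Delta T_b\|^2\geq0,\qquad
\|\Delta\Phi_b\|\leq\|\Delta z\|\leq16\|\Delta y\|.
\]

Let $U_j$ be the open cone over the $j$th cap, and let $b^j$ be obtained from $b$ by setting all entries except $b_j$ to zero. The bijections $I+T_{b^j}$ and $I+T_0$ agree outside $U_j$. They therefore map $U_j$ onto the same set $S_j$, which does not depend on $b$. Since $T_b=T_{b^j}$ on $U_j$, we have $\Phi_b(y)=\Phi_{b^j}(y)$ for $2y\in S_j$. If $2y$ lies in no $S_j$, then $\Phi_b(y)=\Phi_0(y)$.
\qed

\noindent{\bf Layers and nodes.} Let $\mathbb F$ be the field with $m$ elements, and identify $\{1,\dots,M\}$ with a subset of $\mathbb F$. We use blocks indexed by $(h,a,a')\in\{1,\dots,H\}\times\mathbb F^2$ and call $h$ the \emph{layer}. Each block holds a sign vector $b\in\{-1,1\}^M$. Let $T$ and $\tilde\Phi$ be the products of the corresponding mappings $T_b$ and $\Phi_b$.

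Each layer has a copy of the set of \emph{nodes} $\mathcal V=\{1,\dots,M\}\times\mathbb F$. In layer $h$, the node $(j,c)$ owns the $j$th sign in each of the $m$ blocks $(h,a,c+ja)$, $a\in\mathbb F$. Every sign has exactly one owner, and two distinct nodes have at most one block in common.

\noindent{\bf Labels.} The $m$ signs of a node will form a word of a binary linear code with messages of length $m/4$. The first $\log_2|\mathcal V|\leq m/8$ message bits are the \emph{label} of the word, which we identify with an element of $\mathcal V$. We require two properties.

(a) Words of distinct messages differ in at least $m/10$ positions.

(b) For a uniformly random word with any fixed label, any set of at most $m/100$ positions is uniformly distributed.

\noindent Such a code exists. For a uniformly random $m\times(m/4)$ generator matrix, a union bound shows that (a) fails with probability at most $2^{m/4}2^{-0.53m}$. Property (b) holds unless some nonempty set of at most $m/100$ rows has a sum supported on the label bits. This has probability at most $2^{0.081m}2^{-m/8}$. The two bounds add up to less than one.

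Choose independent uniform permutations $\pi_1,\dots,\pi_{H-1}$ of $\mathcal V$. Fix $v_1\in\mathcal V$ and put $v_{h+1}=\pi_h(v_h)$. In a layer $h<H$, the node $v$ receives the label $\pi_h(v)$. Fix two distinct labels, called \emph{yes} and \emph{no}. In layer $H$, the node $v_H$ receives yes and all others receive no. Each node then receives, independently, a uniformly random word with its label. This defines a random mapping $\tilde\Phi$.

\noindent{\bf The coupling.} A \emph{trail} $\iota$ is any choice of one node and one codeword in each layer such that the first node is $v_1$, the label of each word before the last is the next node, and the last label is yes. The set of trails does not depend on the random choices. The nodes $v_1,\dots,v_H$ with their actual words form the \emph{true trail}.

Each trail defines two vectors $z^\iota,w^\iota\in\R^{sHm^2}$. In a block of one of its nodes $(j,c)$, they equal $\theta_j$ and $(\cos\delta,\pm\sin\delta,0,\dots,0)$, respectively, with the sign taken from the word of the trail. In all other blocks they vanish. Thus $\|z^\iota\|^2=\|w^\iota\|^2=Hm$, and $T(z^\iota)=w^\iota$ for the true trail. Let $\Pi w$ be the vector of the second coordinates of the blocks of $w$ in layer $H$. Put
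\[
\nu=\frac{\delta^2}{32H},\qquad \varphi(w)=\frac18\min_\iota\|\Pi w-\Pi w^\iota\|.
\]

\begin{lemma}\label{kir}
There is a mapping $Q:\R^{sHm^2}\to{\rm conv}\{z^\iota\}$, independent of the random choices, such that $Q(w^\iota)=z^\iota$ for all trails and, for all pairs of points,
\begin{equation}\label{Q}
\|\Delta Q\|^2+2|\Delta\varphi|^2\leq(1-\nu)\|\Delta w\|^2 .
\end{equation}
\end{lemma}
{\it Proof}
Take two distinct trails, and consider the contribution of each layer to $\|\Delta w\|^2-\|\Delta z\|^2$. A layer with equal nodes contributes a nonnegative amount. In a layer with different nodes, a block used by only one trail contributes zero, and the common block, if any, contributes at least $-4$. In the first layer where the trails differ, the nodes agree and the words differ. By (a), \eqref{m} and $\delta\leq1/8$,
\[
\|\Delta w\|^2-\|\Delta z\|^2\geq0.4\,m\sin^2\delta-4H\geq\delta^2m/4 .
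\]
Also $\|\Delta w\|^2\leq4Hm$ and $\|\Pi\Delta w\|^2\leq4\delta^2m$. Therefore
\[
\|\Delta z\|^2\leq(1-\nu)\|\Delta w\|^2-\tfrac1{32}\|\Pi\Delta w\|^2 .
\]
The right side is a positive definite quadratic form in $\Delta w$, so it defines a Hilbert norm. By Kirszbraun's theorem \cite{Kir34}, a nonexpansive map from a subset of one Hilbert space to another has a nonexpansive extension to the whole space. Extend $w^\iota\mapsto z^\iota$ in this way and compose with the projection onto ${\rm conv}\{z^\iota\}$. Since $2|\Delta\varphi|^2\leq\|\Pi\Delta w\|^2/32$, we obtain \eqref{Q}.
\qed

For $x=(y,z,t)\in\R^{sHm^2}\times\R^{sHm^2}\times\R$, write $w=2y-z$ and define
\begin{equation}\label{hard}
\begin{gathered}
A(x)=\big(y-z,\ \tfrac12(z-Q(w)),\ t+\varphi(w)\big),\\
F(x)=A(x)+(\tilde\Phi(y),0,0),\qquad \cC=\{x:t\geq0\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{valid}
Problem \eqref{hard} satisfies Assumption \ref{ass} with $B=I$, $x_0=0$, $L=16$ and $D=\sqrt{2Hm}$. The mapping $A$ is $(\nu/16)$-strongly monotone. The zero of $F$ is $x^*=((z^\iota+w^\iota)/2,z^\iota,0)$, where $\iota$ is the true trail.
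\end{lemma}
{\it Proof}
Since $Q$ and $\varphi$ are nonexpansive, $A$ is $16$-Lipschitz. Expanding and using \eqref{Q}, we get
\[
\begin{aligned}
\ip{\Delta A}{\Delta x}
&=\tfrac14\big(\|\Delta w\|^2-\|\Delta Q\|^2\big)+\tfrac14\|\Delta z-\Delta Q\|^2+|\Delta t|^2+\Delta t\,\Delta\varphi\\
&\geq\tfrac\nu4\|\Delta w\|^2+\tfrac14\|\Delta z-\Delta Q\|^2+\tfrac12|\Delta t|^2 .
\end{aligned}
\]
Both $\|\Delta y\|$ and $\|\Delta z\|$ are at most $\|\Delta w\|+\|\Delta z-\Delta Q\|$. So the last expression is at least $(\nu/16)\|\Delta x\|^2$. By Lemma \ref{block}, $\tilde\Phi((z^\iota+w^\iota)/2)=(z^\iota-w^\iota)/2$ for the true trail. Hence $F(x^*)=0$. Clearly $x^*\in\cC$ and $\|x^*\|^2\leq2Hm$.
\qed

\subsection{What the Evaluations Reveal}
\begin{lemma}\label{chase}
Suppose that a deterministic method makes $N$ evaluations on the random problem \eqref{hard}. It then names one node in each layer $h>2N$ and one further node in layer $H$. With probability at least $3/4$, none of these guesses is the true node $v_h$ of its layer.
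\end{lemma}
{\it Proof}
By Lemma \ref{block}, an evaluation requests at most one sign in each block, at a position determined by the query. Call a node \emph{open} as soon as more than $m/100$ of its signs have been requested, and \emph{closed} before that. When a node opens, we disclose its whole word. The \emph{history} consists of everything requested or disclosed. A layer has $m^2$ blocks, so it never has more than $100Nm\leq\beta|\mathcal V|$ open nodes, where $\beta=1/100$.

Let $h_k$ be the first layer whose true node is closed after $k$ evaluations, with $h_k=H+1$ if there is none. This index is nondecreasing in $k$. Both $h_k$ and the true nodes up to layer $h_k$ are determined by the history.

First consider a modified experiment in which every node of layer $H$ has the label no. Given the permutations, the probability of a history is a product over the nodes. By (b), the factor of a closed node does not depend on its label. The factor of an open node is a constant if its label agrees with the disclosed word, and zero otherwise. Given the history, the permutations are therefore independent, and each is uniform subject to its values at the open nodes.

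If $h_k<H$, then $v_{h_k+1}$ is thus conditionally uniform on at least $(1-\beta)|\mathcal V|$ nodes. Each later true node is its image under a conditionally independent bijection. Hence, for every $v\in\mathcal V$,
\begin{equation}\label{post}
\Pr(v_h=v\mid\text{history after $k$ evaluations})\leq2/|\mathcal V|\quad\text{if }h>h_k.
\end{equation}

Call layer $h$ \emph{early} if $v_h$ opens at an evaluation $k$ with $h>h_{k-1}$. The set of nodes that open at evaluation $k$ is determined by the previous history. Summing \eqref{post} over these nodes and over $k$ shows that each layer is early with probability at most $2\beta$.

If $v_h$ opens at evaluation $k$ and layer $h$ is not early, then $h=h_{k-1}$. This happens for at most $N$ layers. So $h_N>2N$ requires at least $N$ early layers. By Markov's inequality, this has probability at most $2\beta H/N=8\beta$. If $h_N\leq2N$ and layer $H$ is not early, then $v_H$ is still closed. By \eqref{post}, the probability that $h_N\leq2N$ and some guess is correct is at most $2(2N+1)/|\mathcal V|\leq\beta$. Altogether, with probability at least $1-11\beta>3/4$, the node $v_H$ is closed and all guesses are wrong.

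This event is a set of pairs, each consisting of a tuple of permutations and a history in which $v_H$ is closed. The original experiment differs only in the label of $v_H$. By (b), each such pair has the same probability in both experiments.
\qed

\noindent{\it Proof of Theorem \ref{lower}}
By scaling, it suffices to treat the values of $L$ and $D$ in Lemma \ref{valid}. We have
\[
\delta^2/H\geq c_sN^{-1-2/(s-1)}=c_sN^{-1/\alpha}.
\]
This gives the stated modulus. It also gives $m\leq C_sN^3$, so $n=2sHm^2+1\leq C_sN^7$.

Fix the random seed of the method. Let $\hat x=(y,z,t)$ be its output and $w=2y-z$. We convert the output into guesses. The restriction of $z^\iota$ to a layer depends only on the node of $\iota$ in that layer. In each layer $h>2N$, guess a node for which this vector is closest to the restriction of $z$. In addition, choose a trail $\iota'$ attaining the minimum in $\varphi(w)$, and guess its last node $v'$. Ties are broken in a fixed order. We show that (i) and (ii) hold whenever all guesses are wrong. Lemma \ref{chase}, averaged over the seed, then gives a member of the family with the required probability.

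(i) In one layer, the vectors of two distinct nodes have squared distance at least $2(m-1)\geq m$. A wrong guess therefore contributes at least $m/4$ to $\|\hat x-x^*\|^2$. There are $H/2$ such layers, so $\|\hat x-x^*\|^2\geq Hm/8=D^2/16$. The residual bound follows from strong monotonicity.

(ii) Let $t\geq0$ and $r=\|F(\hat x)\|$. By \eqref{hard},
\[
\|y+\tilde\Phi(y)-z\|\leq r,\qquad \|z-Q(w)\|\leq2r,\qquad \varphi(w)\leq r .
\]
The first inequality and \eqref{cayley} give $\|w-T(y+\tilde\Phi(y))\|\leq r$. Since $T$ is nonexpansive, it follows that $\|w-T(Q(w))\|\leq4r$. Together with $\|\Pi w-\Pi w^{\iota'}\|\leq8r$, this yields
\begin{equation}\label{forge}
\|\Pi T(Q(w))-\Pi w^{\iota'}\|\leq12r .
\end{equation}

Now restrict all vectors to the $m$ blocks of $v'$ in layer $H$. The point $Q(w)$ is a convex combination of the $z^\iota$, and any other node meets $v'$ in at most one block. Its restriction is therefore within distance $1$ of $\gamma z^{\iota'}$ for some $\gamma\in[0,1]$. Since every $T_b$ is nonexpansive and positively homogeneous, the restriction of $T(Q(w))$ is within distance $1$ of $\gamma T(z^{\iota'})$.

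As $v'\neq v_H$, the actual word of $v'$ has the label no, while its word in $\iota'$ has the label yes. By (a), they differ in at least $m/10$ positions. At each of these, the second coordinates of $\gamma T(z^{\iota'})$ and $w^{\iota'}$ differ by $(1+\gamma)\sin\delta$. By \eqref{m}, $\delta\sqrt m\geq10$. Hence \eqref{forge} implies
\[
12r\geq\sqrt{m/10}\,\sin\delta-1\geq\frac{\delta\sqrt m}5=\frac{\delta D}{5\sqrt{2H}}\geq c_sLDN^{-1/(2\alpha)} .
\]
\qed

\section{Conclusions}\label{Con}
For monotone equations with a known coupling and unknown blocks of size $s$, the evaluation complexity is $(LD/\varepsilon)^{2(s-1)/(s+1)}$ with a convex constraint and $(LD/\varepsilon)^{(s-1)/(s+1)}$ without one, up to logarithms of the accuracy and of the number of blocks. Convex mixing of past evaluations attains these bounds when each block has its own weights and the query points are chosen as in Algorithm \ref{algo}. Componentwise nonlinearities need only polylogarithmically many evaluations, whereas blocks of size two already force a power of $1/\varepsilon$.

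These results count evaluations only. The auxiliary convex problems are assumed to be solved exactly, and the constants grow exponentially with $s$. We make no claim about running time, and cheaper rules for the centers and the weights would be valuable. The lower bound uses a nonlinear coupling and blocks that are not gradients. For $s\geq2$, we do not know whether the exponents decrease when the coupling is affine, nor what they are for gradient blocks.

\end{document}
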